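\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\kk}{\mathsf k}
\newcommand{\Hin}{H_{\mathrm{in}}}
\newcommand{\Hout}{H_{\mathrm{out}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Controllability with H\"older transport noise]{The critical H\"older exponent $1/2$ for null controllability of backward stochastic parabolic equations with transport noise and Robin boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
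We study backward stochastic parabolic equations with Robin boundary conditions, on a smooth bounded domain of $\R^N$, that contain a first order term $\nabla\cdot(\sigma Y)$ in the martingale integrand. The adapted field $\sigma$ is tangent to the boundary, and the diffusion matrix is $\A_0+\frac12\sigma\otimes\sigma$ with $\A_0$ Lipschitz and uniformly elliptic. For $N\ge3$ we construct a smooth $\A_0$, a bounded adapted potential and a divergence-free $\sigma$, H\"older continuous in space of every order below $1/2$, for which null and approximate controllability fail. Conversely, if $\sigma$ is uniformly H\"older continuous in space of some order above $1/2$, null controllability holds from every open set, in every time and dimension.
\end{abstract}
\maketitle
\noindent{\it Keywords:} Backward stochastic parabolic equations, Transport noise, Unique continuation, Carleman estimates, Robin boundary conditions.

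\section{Introduction and main results}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}$. As usual, $L^p_{\mathcal F}(0,T;\mathcal X)$ denotes a space of adapted $\mathcal X$-valued processes. Let $G\subset\R^N$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$, and let $G_0\subset G$ be nonempty and open. We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $L^2(G)$, and
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0.$$
All coefficients are real and progressively measurable, and they satisfy the following conditions with deterministic bounds.
\begin{enumerate}[1)]
\item $a_1,a_2,B$ are bounded on $Q$, and $\beta$ is bounded on $\Sigma$.
\item The vector field $\sigma$ is bounded and continuous in $x$, and $\sigma\cdot\nu=0$ on $\Sigma$.
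\item $\A=\A_0+\frac12\sigma\otimes\sigma$, where $\A_0$ is symmetric, bounded, Lipschitz in $(t,x)$, and $\A_0\ge c_0I$ with $c_0>0$.
\end{enumerate}

We consider the controlled backward equation
\begin{equation}\label{back}
\begin{cases}
dy+\nabla\cdot(\A\nabla y)\,dt=\big(a_1y+a_2Y+B\cdot\nabla y+\nabla\cdot(\sigma Y)+\mathbbm 1_{G_0}u\big)dt+Y\,dW&\text{in }Q,\\
\A\nabla y\cdot\nu+\beta y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }G.
\end{cases}
\end{equation}
For $\sigma=0$, Boulite, Elgrou and Maniar \cite[Theorem 1.2]{BEM} proved that every $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$ can be steered to $y(0)=0$. Their contribution is to allow first order terms whose coefficients are merely bounded. Their forward theorem allows such a term in the noise as well, but its counterpart $\nabla\cdot(\sigma Y)$ does not appear in their backward theorem. We ask how rough $\sigma$ can be when this term is added. Our first result shows that neither boundedness nor any H\"older exponent below $1/2$ is enough.

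\begin{thm}\label{neg}
Let $N\ge3$, and let $D\Subset G$ be an open ball disjoint from $G_0$. There are a deterministic, time-independent $\A_0\in C^\infty(\overline G)$, a bounded adapted $a_1$, and an adapted divergence-free $\sigma$ supported in $D$, satisfying \textup{1)--3)} and
\begin{equation}\label{mod}
|\sigma(t,x)-\sigma(t,x')|\le C|x-x'|^{1/2}\log^3\frac1{|x-x'|}\qquad\Big(|x-x'|\le\frac12\Big)
\end{equation}
uniformly in $(\omega,t)$, with the following property. For $a_2=0$, $B=0$ and any bounded $\beta$, there are $y_T$ and $c>0$ such that the solution of \eqref{back} satisfies
$$|y(0)|_2\ge c\qquad\text{for every }u\in L^2_{\mathcal F}(0,T;L^2(G_0)).$$
Thus \eqref{back} is neither null nor approximately controllable.
\end{thm}

Our second result shows that the exponent in \eqref{mod} cannot be increased.

\begin{thm}\label{pos}
Let $N\ge1$. Assume \textup{1)--3)}, and that $|\sigma(t,\cdot)|_{C^\alpha(\overline G)}$ is essentially bounded in $(\omega,t)$ for some $\alpha\in(1/2,1)$. For every $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$ there is $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ such that the solution of \eqref{back} satisfies $y(0)=0$, and
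$$\E\int_{Q_0}u^2\,dxdt\le e^{C(T+T^{-\kappa})}\,\E|y_T|_2^2,\qquad \kappa=\frac{128}{2\alpha-1}.$$
The constant $C$ depends only on $G,G_0,\alpha,c_0$ and the bounds on the coefficients.
\end{thm}

\begin{rmk}
Condition \textup{3)} is the usual normalization for transport noise. When $\sigma$ is smooth and divergence-free, $\frac12\nabla\cdot((\sigma\otimes\sigma)\nabla z)$ is the It\^o correction for Stratonovich transport by the martingale field $\int\sigma\,dW$; see \cite{Kun}. The regularity assumption bears on $\A_0$, not on $\A$. In Theorem \ref{pos}, $\A$ may be only H\"older continuous in $x$ and measurable in $t$. The matrix $\A$ of Theorem \ref{neg} is not Lipschitz either.
\end{rmk}

\begin{rmk}
We do not settle the endpoint $\alpha=1/2$, the optimality of $1/2$ for $N\le2$, or the case of fields transversal to $\Gamma$. The value of $\kappa$ is not claimed to be optimal.
\end{rmk}

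Null controllability of backward stochastic parabolic equations goes back to \cite{BRT,TZ}. The assumptions on the coefficients were relaxed in \cite{Liu,BBEM} for Dirichlet conditions, and Robin conditions were treated in \cite{Yan,BEM}. For unique continuation, see \cite{Zh,LY}. In these works the noise in the observed forward equation has order zero. A gradient in the noise cannot be absorbed directly: the Carleman estimate of \cite[Theorem 1.4]{BEM} would have $\lambda^2\varphi^2|\sigma\cdot\nabla z|^2$ on the right and only $\lambda\varphi|\nabla z|^2$ on the left. We know of no earlier regularity threshold for this term. The recent counterexample \cite{HL} and the positive result \cite{LW} concern a different problem, the control of a \emph{forward} equation through its drift alone. For deterministic leading coefficients, the examples of Pli\'s \cite{Pl} and K.~Miller \cite{KM} place the threshold for unique continuation at exponent one.

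Both theorems are proved through the adjoint equation
\begin{equation}\label{adj}
\begin{cases}
dz-\nabla\cdot(\A\nabla z)\,dt=\big(-a_1z+\nabla\cdot(zB)\big)dt+(\sigma\cdot\nabla z-a_2z)\,dW&\text{in }Q,\\
(\A\nabla z+zB)\cdot\nu+\beta z=0&\text{on }\Sigma,\\
z(0)=z_0\in L^2(G).
\end{cases}
\end{equation}
Theorem \ref{neg} follows from a failure of unique continuation.

\begin{thm}\label{ex}
Let $N\ge3$ and let $D\Subset G$ be an open ball. There are $\A_0,a_1,\sigma$ with the regularity and support properties listed in Theorem \ref{neg}, a deterministic $z_0$, and $c>0$ such that, for $a_2=0$, $B=0$ and any bounded $\beta$, the solution of \eqref{adj} satisfies
$$\operatorname{supp}z(t)\subset D\quad\text{and}\quad|z(t)|_2\ge c\qquad\text{for all }t\in[0,T],\ \mathbb P\text{-a.s.}$$
\end{thm}

Theorem \ref{pos} follows from a Carleman estimate that holds with high probability in random coordinates. It uses deterministic weights $\theta=e^\ell$ on $[0,1/\lambda]\times\overline G$, defined in Appendix \ref{appB}, which satisfy
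\begin{equation}\label{weight}
\begin{gathered}
|\ell|+|\nabla\ell|\le C\lambda,\qquad|\partial_t\ell|\le C\lambda^2,\\
\ell\ge\lambda\ \text{ if }|\lambda t-\tfrac12|\le\tfrac18,\qquad \ell\le0\ \text{ if }|\lambda t-\tfrac12|\ge\tfrac14.
\end{gathered}
\end{equation}

\begin{thm}\label{carl}
Under the assumptions of Theorem \ref{pos}, let $\varepsilon=(2\alpha-1)/64$ and fix a nonempty open $G_1\Subset G_0$. Let $\lambda\ge C$, $0\le t_0\le T-1/\lambda$, and let $z$ solve \eqref{adj}. There is an event $\Omega_\lambda$ with
$$\mathbb P(\Omega\setminus\Omega_\lambda\mid\mathcal F_{t_0})\le e^{-c\lambda^{2\varepsilon}}$$
on which the following holds. There are diffeomorphisms $\Phi_t$ of $\overline G$, with $|\Phi_t-\mathrm{id}|_{C^1}\le\lambda^{-1/2}$, such that $\tilde z(t)=z(t_0+t)\circ\Phi_t^{-1}$ satisfies
\begin{equation}\label{carlest}
\begin{aligned}
&\int_0^{1/\lambda}\!\!\int_G\theta^2\big(\lambda^2\tilde z^2+|\nabla\tilde z|^2\big)dxdt\\
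&\qquad\le C\lambda^2\Bigg[\int_0^{1/\lambda}\!\!\int_{G_1}\theta^2\tilde z^2\,dxdt+|z(t_0)|_2^2+\int_{t_0}^{t_0+1/\lambda}|z|_{H^1}^2\,dt\Bigg].
\end{aligned}
\end{equation}
The constants $c,C>0$ do not depend on $\lambda,t_0,T$ or $z$.
\end{thm}

Section \ref{prel} collects preliminary facts. Theorems \ref{ex} and \ref{carl} are proved in Sections \ref{secex} and \ref{seccarl}, which are independent and have their own auxiliary notation. Section \ref{secobs} derives the observability inequality, and Section \ref{secnull} proves Theorems \ref{neg} and \ref{pos}. Two propositions are proved in the appendices.

\section{Well-posedness and some preliminary results}\label{prel}
For $z,\varphi\in H^1(G)$ put
$$\mathfrak a(z,\varphi)=\int_G\big[(\A\nabla z+zB)\cdot\nabla\varphi+a_1z\varphi\big]dx+\int_\Gamma\beta z\varphi .$$

\begin{df}
Weak solutions of \eqref{adj} and \eqref{back} are processes
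$$z,y\in L^2_{\mathcal F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathcal F}(0,T;H^1(G)),\qquad Y\in L^2_{\mathcal F}(0,T;L^2(G)),$$
that take the prescribed data and satisfy, for all $\varphi\in H^1(G)$,
\begin{align*}
d(z,\varphi)&=-\mathfrak a(z,\varphi)\,dt+(\sigma\cdot\nabla z-a_2z,\varphi)\,dW,\\
d(y,\varphi)&=\big[\mathfrak a(\varphi,y)-(Y,\sigma\cdot\nabla\varphi-a_2\varphi)+(\mathbbm 1_{G_0}u,\varphi)\big]dt+(Y,\varphi)\,dW.
\end{align*}
\end{df}

We have $2\A-\sigma\otimes\sigma\ge2c_0I$ and the trace inequality
\begin{equation}\label{trace}
\int_\Gamma v^2\le C|v|_{H^1}|v|_2 .
\end{equation}
Hence the variational theory \cite{KR,DM} gives a unique weak solution of each equation. It\^o's product rule yields
\begin{equation}\label{dual}
\E(y_T,z(T))-(y(0),z_0)=\E\int_{Q_0}uz\,dxdt.
\end{equation}

\begin{lm}\label{energy}
There is $q>1$ such that solutions of \eqref{adj} satisfy, for $s\le t$,
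\begin{gather*}
\E\Big[|z(t)|_2^2+\int_s^t|z|_{H^1}^2\,\Big|\,\mathcal F_s\Big]\le Ce^{C(t-s)}|z(s)|_2^2,\\
\E\big[|z(t)|_2^{2q}\mid\mathcal F_s\big]\le e^{C(t-s)}|z(s)|_2^{2q}.
\end{gather*}
\end{lm}
\begin{proof}
It\^o's formula and \eqref{trace} give $d|z|_2^2\le(-c_0|\nabla z|_2^2+C|z|_2^2)dt+d\mathcal M$, where $\mathcal M$ is a local martingale with $d\langle\mathcal M\rangle\le C|z|_2^2|z|_{H^1}^2dt$. The additional It\^o term in $d|z|_2^{2q}$ is at most $Cq(q-1)|z|_2^{2q-2}|z|_{H^1}^2dt$, and its gradient part is absorbed when $q-1$ is small. Both bounds follow by localization and Gronwall's lemma.
\end{proof}

The next lemma uses the Gaussian mixture supermartingale of Robbins and Siegmund \cite{RS}.

\begin{lm}\label{mart}
Let $A$ be continuous, adapted and increasing, and let $\mathcal M$ be a continuous local martingale, both starting at zero. Suppose that $S=A+\mathcal M\ge0$ and $d\langle\mathcal M\rangle\le4S\,dA$. Then for all $b,x,t>0$,
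$$\mathbb P(A_t\le b,\ S_t\ge4bx)\le\sqrt2\,e^{-x}.$$
\end{lm}
\begin{proof}
The function $f(A,S)=(1+A/b)^{-1/2}e^{S/(2(b+A))}$ satisfies $f_A+f_S+2Sf_{SS}=0$ and $f_{SS}>0$. So $f(A_t,S_t)$ is a nonnegative supermartingale starting at one. On the event in question it is at least $e^x/\sqrt2$.
\end{proof}

Finally, let $\T=\R/2\pi\mathbb Z$. We need the Tur\'an--Nazarov inequality \cite{Naz}.

\begin{lm}\label{turan}
There is an absolute constant $C$ such that, if $p(x)=\sum_{j=1}^nc_je^{in_jx}$ with distinct integers $n_j$, and $E\subset\T$ has positive measure, then
$$\sum_j|c_j|\le(C/|E|)^{n-1}\sup_E|p|.$$
\end{lm}

\section{A compactly supported solution of the adjoint equation}\label{secex}
This section proves Theorem \ref{ex}. As in \cite{Pl,KM}, the solution passes to higher and higher frequencies $k$ across layers of finite total width. The layers have the width $k^{-1/2}$ familiar from Meshkov's example \cite{Me}. In each layer the noise ripples the incoming wave. Gaussian packets, like those used to derive necessary conditions for Carleman estimates \cite[Section 28.2]{Ho}, then use the ripple to hand over to a wave of higher frequency.

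Until the last step we work on $\T^{N-1}\times\R$ with $\A_0=I$. Only the variables $x_1,x_2\in\T$ and $x_N\in\R$ play a role, and vectors are written in these three directions. Objects are defined for $x_N\ge0$ and extended by reflection. The integer $k_0\in5\mathbb N$ is chosen large at the end. Constants in the estimates do not depend on $k_0$, the layer, $\omega$ or $t$.

\subsection{The layers and the noise}
Let $\epsilon_0\in(0,1)$ be the absolute constant of Lemma \ref{Klem} below, and let $L=3+10/\epsilon_0$. Starting from $r_0=1$, set
$$\delta_j=\lfloor\sqrt{k_j}\rfloor,\qquad R_j=\log^2k_j,\qquad k_{j+1}=k_j+\gamma_jR_j\delta_j,\qquad r_{j+1}=r_j+L/\delta_j,$$
where $\gamma_j\in[\epsilon_0/4,\epsilon_0/2]$ is chosen so that $k_{j+1}\in5\mathbb N$. Since
$$r_{j+1}-r_j\le C\,\frac{k_{j+1}-k_j}{k_j\log^2k_j},$$
the $r_j$ increase to a limit $r_\infty<2$. Put $\mathcal C=\T^{N-1}\times(-r_\infty,r_\infty)$. In the layer $r_j\le x_N\le r_{j+1}$ we drop the index $j$ and write
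$$\tau=2k\delta t,\qquad X=\delta x_1,\qquad Z=\delta(x_N-r_j)\in[0,L],\qquad\hat\nabla=\delta^{-1}\nabla,\qquad h=R\delta/k.$$
Then $\widehat W(\tau)=\sqrt{2k\delta}\,W(t)$ is a Brownian motion, with filtration $\widehat{\mathcal F}_\tau=\mathcal F_t$.

Let $\vartheta(x)=\frac{2\pi}3\tanh(bx)$. By oddness and the intermediate value theorem, we can fix $b>0$ so that $e^{i\vartheta}$ has mean zero under the standard Gaussian law. Define $m_n=1$ for integers $n\le0$, and
$$m_n=m_{n-1}\exp\Big(i\vartheta\big(\sqrt R\,[\widehat W(n)-\widehat W(n-1/R)]\big)\Big)\qquad(n\ge1).$$
On the intervals $[n-1/R,n]$ with $n\ge1$, put $m(\tau)=\E[m_n\mid\widehat{\mathcal F}_\tau]$. At all other times put $m(\tau)=(1-2(\tau-n))_+\,m_n$, where $n=\lfloor\tau\rfloor$. The choice of $b$ makes $m$ continuous on $[0,\infty)$. Since $\vartheta$ is Lipschitz, on that half-line
\begin{equation}\label{dm}
dm=\mu\,d\tau+\upsilon\,d\widehat W,\qquad|m|\le1,\qquad|\mu|\le2,\qquad|\upsilon|\le C\sqrt R.
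\end{equation}
For $\tau<0$ we let $\upsilon=0$ and let $\mu$ be the almost everywhere derivative of $m$.

Fix $0\le\eta\in C_c^\infty(0,2)$ with $\sum_n\eta(\cdot+n)=1$, and let $\eta_1(Z)=\eta(Z)e^{-3Z/5}$. Define
$$\zeta=\Big(\frac{3i}5,\frac{4i}5,-1\Big),\qquad\Xi=-e^{iX}\Big(i\eta_1',\ \frac i4(5\eta_1-3\eta_1'),\ \eta_1\Big).$$
With the bilinear dot product, $\zeta\cdot\zeta=0$, $\hat\nabla\cdot\Xi=0$, $\bar\zeta\cdot\Xi=0$ and $\zeta\cdot\Xi=2\eta_1e^{iX}$. Hence
\begin{equation}\label{side}
\zeta\cdot\Re(\mathsf m\Xi)=\mathsf m\,\eta(Z)\,e^{iX-3Z/5}\qquad(\mathsf m\in\mathbb C).
\end{equation}

Let $\Psi(\mathsf m,\cdot)$ be the time-one map of $\Re(\mathsf m\Xi)$ in the variables $\delta(x-r_je_N)$. It preserves volume. Identifying $\mathbb C$ with $\R^2$, the fields $\xi_a(\mathsf m)=(\hat\nabla\Psi)^{-1}\partial_{\mathsf m^a}\Psi$, $a=1,2$, are therefore divergence-free. Let $\Phi_t$ be the diffeomorphism of $\mathcal C$ given by $\Psi(hm(\tau),\cdot)$ in each layer, and by the identity for $|x_N|\le1$. For smooth $f$, It\^o's formula gives
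\begin{equation}\label{itoflow}
d(f\circ\Phi)=\sigma\cdot\nabla(f\circ\Phi)\,dW+\Big[\frac12(\sigma\cdot\nabla)^2+V\cdot\nabla\Big](f\circ\Phi)\,dt.
\end{equation}
Here, summing over $a,b$ and evaluating at $\mathsf m=hm(\tau)$,
\begin{equation}\label{sigV}
\sigma=h\sqrt{2k/\delta}\;\upsilon^a\xi_a,\qquad V=2kh\Big(\mu^a\xi_a+\frac h2\upsilon^a\upsilon^b\partial_{\mathsf m^b}\xi_a\Big).
\end{equation}
These fields are divergence-free and are supported where $0<Z<2$. By \eqref{dm},
$$|\sigma|+\delta^{-1}|\nabla\sigma|\le CR^{3/2}\sqrt{\delta/k}\le C\delta^{-1/2}\log^3\delta.$$
Use the gradient bound when $|x-x'|\le1/\delta$ and the sup bound otherwise. As the layers are disjoint, $\sigma$, extended by zero, satisfies \eqref{mod}. It is divergence-free, being a uniform limit of such fields.

Define $g\circ\Phi=\nabla\Phi\nabla\Phi^{T}$, $\tilde V\circ\Phi=\nabla\Phi\,V$, and
$$\mathcal P=\partial_t-\nabla\cdot(g\nabla)+\tilde V\cdot\nabla.$$
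Then $|g-I|\le Ch$ and $|\tilde V|\le k$. Outside the zones $0<Z<2$, $\mathcal P$ is the heat operator.

Suppose that $\tilde z$ is an adapted weak solution of $\mathcal P\tilde z=\tilde a\tilde z$ in $\mathcal C$, with $\tilde a$ bounded. Apply the product rule to $\int(\tilde z\circ\Phi)\varphi=\int\tilde z\,(\varphi\circ\Phi^{-1})$ for $\varphi\in C_c^\infty(\mathcal C)$, using the transpose of \eqref{itoflow} for the second factor. We find that $z=\tilde z\circ\Phi$ solves
\begin{equation}\label{flat}
dz=\Big[\nabla\cdot\Big(\big(I+\tfrac12\sigma\otimes\sigma\big)\nabla z\Big)+(\tilde a\circ\Phi)z\Big]dt+\sigma\cdot\nabla z\,dW
\end{equation}
weakly in $\mathcal C$. We now construct $\tilde z$ and $\tilde a$.

\subsection{An approximate solution}
Put
$$F(s)=\sum_nm_n\eta(s+n),\qquad\Hin=\Re\big[F(Z-\tau)e^{iX}\big]e^{-3Z/5},\qquad\Hout=-\gamma Z-2.$$
Each value of $F$ is a convex combination of two unit numbers whose arguments differ by at most $2\pi/3$. Thus, for every sample path,
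\begin{equation}\label{Flow}
\tfrac12\le|F|\le1,
\end{equation}
and all derivatives of $F$ are bounded. The next proposition, proved in Appendix \ref{appA}, describes the wave that crosses the noise.

\begin{prop}\label{wkb}
For each $M$ there is an adapted complex function $\psi(\tau,X,Z)$, defined for $Z\le7$, with the following properties. It is smooth in $(X,Z)$, $2\pi$-periodic in $X$, and zero for $Z\le0$. It and its first derivatives are bounded by $C_M$. Moreover, $U=\exp(k\zeta\cdot x+R\psi)$ satisfies
$$|\mathcal PU|\le C_Mk^{-M-1}|U|\quad(0\le Z\le7),\qquad|\Re\psi-\Hin|\le C_M/R\quad(3\le Z\le7).$$
\end{prop}

For $s\in(0,1)$ let $\mathcal L_s=(\partial_\tau+\partial_Z)^2+s^2\partial_X^2$.

\begin{lm}\label{Klem}
There is an absolute constant $\epsilon_0\in(0,1)$ and a function $K(\tau,X,Z)$ on $3\le Z\le L$, which is a deterministic smooth function of $Z$ and $F(Z-\tau)e^{iX}$, such that $|K|_{C^3}\le C$ and:
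\begin{enumerate}[(a)]
\item $\mathcal L_sK\ge c>0$, with $s=1/2$ where $\Hin\ge0$ and $s=4/5$ where $\Hin<0$;
\item $\Hin\ge K$ for $3\le Z\le4$, and $\Hout\ge K$ for $L-2\le Z\le L$;
\item $\max(\Hin,\Hout)\le K-\epsilon_0$ for $6\le Z\le7$.
\end{enumerate}
\end{lm}
\begin{proof}
Choose a smooth $\phi$ equal to $-2$ on $[3,4]$, to $2$ on $[6,7]$, and to $e^{-Z}-Z$ on $[8,\infty)$. Choose a smooth $\phi_1\ge0$, zero on $[9,\infty)$, with $\phi''+\phi_1/4>0$ on $[3,9]$. Then fix $n\in4\mathbb N$ so large that, on $[3,9]$,
$$n^{-2}\phi_1\le1,\qquad\phi''+\phi_1/4-n^{-2}|\phi_1''|>0.$$
Let $\Theta=X+\arg F(Z-\tau)$, so that $\Hin=|F|e^{-3Z/5}\cos\Theta$. Set
$$K=\Hin+\epsilon_0K_1,\qquad K_1=\phi(Z)-n^{-2}\phi_1(Z)\cos n\Theta.$$
With $s$ as in (a),
$$\mathcal L_s\Hin=\Big(\frac9{25}-s^2\Big)\Hin\ge\frac{|\Hin|}{10},\qquad\mathcal L_sK_1=\phi''+(s^2\phi_1-n^{-2}\phi_1'')\cos n\Theta.$$

Consider first $3\le Z\le9$. Where $\cos\Theta=0$ we have $\cos n\Theta=1$. So there is $c_1>0$ such that $\mathcal L_sK_1\ge c_1$ whenever $|\cos\Theta|\le c_1$. At the remaining points $|\Hin|\ge c_1e^{-6}/2$ by \eqref{Flow}, and (a) holds once $\epsilon_0$ is small. For $9\le Z\le L$ we have $\mathcal L_sK\ge\epsilon_0e^{-L}$.

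The assertions about $\Hin$ in (b) and (c) follow from $|K_1-\phi|\le1$. For $6\le Z\le7$ we have $\Hout\le-2\le\Hin$. For $Z\ge L-2$ we have $\epsilon_0Z\ge10$, and hence $K\le2-\epsilon_0Z\le\Hout$.
\end{proof}

Let $b_0=1$. In layer $j$, call $R^{-1}\log(|U|e^{kx_N}/b_j)$ the \emph{height} of a complex function $U$. Define $b_{j+1}>0$ by requiring that $b_{j+1}e^{k_{j+1}\zeta\cdot x}$ have height $\Hout$ in layer $j$. We use two kinds of waves.

\medskip\noindent\emph{Carriers.} The $j$-th carrier is $b_j\exp(k_j\zeta\cdot x+R_j\psi_j)$, with $\psi_j$ from Proposition \ref{wkb}. A smooth cutoff switches it on in the zone $6\le Z\le7$ of layer $j-1$, and off in the zone $6\le Z\le7$ of layer $j$. For $x_N\le r_j$ it is a harmonic exponential. In the core $|x_N|\le1$ we continue the zeroth carrier by $e^{ik_0(3x_1+4x_2)/5-k_0l_0(x_N)}$, where $l_0$ is smooth, even, and equal to $|x_N|$ for $|x_N|\ge1/2$. There it solves $\mathcal PU=a_0U$, where
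$$a_0=k_0^2\big(1-(l_0')^2\big)+k_0l_0''.$$

\medskip\noindent\emph{Packets.} Let $d>0$ with $2\pi/d\in\mathbb N$. Consider the points $p=(\tau_p,X_p,Z_p)$ of the lattice $d\mathbb Z^3$ with $4\le Z_p\le L-2$, where $X_p$ is taken modulo $2\pi\delta$. Let $s$ be the value given by Lemma \ref{Klem}(a) at $p$, let $K_p$ be the second order Taylor polynomial of $K$ at $p$, and set
$$H_p=K_p-e_p|\cdot-p|^2,\qquad e_p=\frac{\mathcal L_sK(p)}{4+2s^2}.$$
Then $\mathcal L_sH_p=0$ and $0<e_-\le e_p\le e_+$, with absolute constants $e_\pm$. Fix $J>2$ with $e_-J^2\ge4e_++3$. Next fix $d$ so small that $2Jd\le1/2$, $(4e_++2)d^2\le\epsilon_0$, and $|K-K_p|\le d^2$ within distance $2Jd$ of $p$. We obtain
\begin{equation}\label{gap}
\begin{aligned}
H_p&\ge K-(4e_++1)d^2&&\text{if }|\cdot-p|\le2d,\\
H_p&\le K-(4e_++2)d^2&&\text{if }Jd\le|\cdot-p|\le2Jd.
\end{aligned}
\end{equation}

Color the lattice deterministically with a bounded number of integers, so that distinct points at distance at most $4Jd$ have different colors. Define $s_1,s_2>0$ by
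$$ks_2=\lfloor k\sqrt{1-s^2}\rfloor+\operatorname{color}(p),\qquad s_1^2+s_2^2=1.$$
Thus $s_1=s+O(1/k)$. The function $b_j\exp\big(k(is_1x_1+is_2x_2-x_N)+R\psi_p(\tau,X,Z)\big)$ solves the heat equation precisely when
\begin{equation}\label{ricc}
(\partial_\tau+\partial_Z-is_1\partial_X)\psi_p=\frac h2\big(\hat\nabla\psi_p\cdot\hat\nabla\psi_p+R^{-1}\hat\nabla\cdot\hat\nabla\psi_p\big).
\end{equation}
Since $\mathcal L_sH_p=0$, harmonic conjugation gives a quadratic polynomial $\psi_p^0$, with bounded coefficients when centered at $p$, such that
$$\Re\psi_p^0=H_p,\qquad(\partial_\tau+\partial_Z-is\partial_X)\psi_p^0=0.$$
On polynomials of degree at most two in $(X,Z)$, equation \eqref{ricc} is a finite system of ordinary differential equations. Its solution with $\psi_p=\psi_p^0$ at $\tau_p$ exists for $|\tau-\tau_p|\le1$, and its coefficients differ from those of $\psi_p^0$ by $O(h)$. So the resulting packet has height $H_p+O(h)$ near $p$.

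We cut this packet off smoothly between the distances $Jd$ and $2Jd$ from $p$. It depends only on those $m_n$ with $n\le\tau_p-2$, and it vanishes for $\tau\le\tau_p-1/2$. Hence it is adapted.

\medskip
Let $z_*$ be the real part of the sum of all carriers and packets, with their cutoffs. A wave is \emph{present} on the support of its cutoff. Let $\rho(t,x)$ be the largest modulus, before cutoff, of a wave present at $(t,x)$. Let $\kk(x_N)$ be the even piecewise affine function equal to $k_0$ on $[0,1]$ and to $k_j$ at $r_j$.

\begin{lm}\label{approx}
There is an absolute integer $n_0$ such that, for each $M$ and all large $k_0$, the function $\rho$ is positive and locally Lipschitz, and
\begin{equation}\label{env}
|\nabla\rho|\le C\kk\rho,\qquad|\partial_t\rho|\le C\kk^2\rho,\qquad|(\mathcal P-a_0)z_*|\le\kk^{-M}\rho.
\end{equation}
In layer $j$ we have $\rho\le Ce^{-\sqrt{k_j}}$. On each circle in the $x_2$ direction, the complement of
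$$E=\{|z_*|\ge\kk^{-2n_0}\rho\}$$
has measure at most $C\kk^{-2}$.
\end{lm}
\begin{proof}
At each point with $3\le Z\le L$, some wave has cutoff equal to one nearby and height at least $K-(4e_++1)d^2-C/R$. For $4\le Z\le L-2$ this is a packet centered within distance $2d$. Elsewhere it is a carrier, by Lemma \ref{Klem}(b). On the closed transition zone of its own cutoff, every wave has height at most $K-(4e_++2)d^2+C/R$, by \eqref{gap} and Lemma \ref{Klem}(c). Its modulus there is thus at most $Ce^{-d^2R}\rho$.

It follows that $\rho$ is locally the maximum of a fixed finite family of moduli, which gives the first two bounds in \eqref{env}. The number of waves present at a point is bounded, so differentiating the cutoffs produces errors of size at most $Ck^2e^{-d^2R}\rho$. Since $R=\log^2k$, this and Proposition \ref{wkb} give the third bound.

Next, $\Hout\le0$ implies $b_{j+1}e^{-k_{j+1}r_{j+1}}\le b_je^{-k_jr_j}e^{-Lk_j/\delta_j}$. All heights are bounded, so the stated decay of $\rho$ follows.

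Finally, each wave is a single Fourier mode in $x_2$, and the waves present at a point have distinct positive frequencies. As a function of $x_2$, $z_*$ is therefore a trigonometric polynomial with at most $n_0$ terms, where $n_0$ is absolute. One of its coefficients has modulus $\rho/2$. Lemma \ref{turan} gives the last assertion.
\end{proof}

\subsection{Correction of the error}
We remove the error by a damping term that acts only where $z_*$ is not small. This term can then be divided by the solution.

\begin{proof}[Proof of Theorem \ref{ex}]
Take $M=2n_0+N+3$, $\hat\rho=\kk^{-M}\rho$, $l=\log\hat\rho$ and $f=(\mathcal P-a_0)z_*$. We solve
\begin{equation}\label{weq}
(\mathcal P-a_0+C_1\kk^2\mathbbm 1_E)w=-f\quad\text{in }\mathcal C,\qquad w(0)=0.
\end{equation}
For $v=w/\hat\rho$, this reads $\langle\partial_tv,\varphi\rangle+\mathfrak b(v,\varphi)=-\int f\varphi/\hat\rho$, where
\begin{align*}
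\mathfrak b(v,\varphi)={}&\int_{\mathcal C}g(\nabla v+v\nabla l)\cdot(\nabla\varphi-\varphi\nabla l)\\
&+\int_{\mathcal C}\big[\tilde V\cdot(\nabla v+v\nabla l)+(\partial_tl-a_0+C_1\kk^2\mathbbm 1_E)v\big]\varphi.
\end{align*}
By \eqref{env} and $|\nabla\kk|\le\kk^2$, this form is bounded on the completion of $C_c^\infty(\mathcal C)$ in the norm $|\nabla v|_{L^2}+|\kk v|_{L^2}$. Moreover,
$$\mathfrak b(v,v)\ge\int\Big(\frac12|\nabla v|^2-C_2\kk^2v^2+C_1\kk^2\mathbbm 1_Ev^2\Big),$$
with $C_2$ independent of $C_1$. Set $C_1=C_2+2$. On each $x_2$ circle, Lemma \ref{approx} and the one-dimensional Sobolev inequality give
$$C_1\kk^2\int_{E^c}v^2\,dx_2\le C\sup_{x_2}v^2\le\frac14\int|\partial_2v|^2dx_2+C\int v^2dx_2.$$
For large $k_0$ we conclude that $\mathfrak b(v,v)\ge\int(\frac14|\nabla v|^2+\kk^2v^2)$. Since $|f|\le\hat\rho$, the Galerkin method gives a unique solution. It is adapted, and for every sample path
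$$\sup_t|v(t)|_{L^2}\le C,\qquad\int_0^T\!\!\int_{\mathcal C}(|\nabla v|^2+\kk^2v^2)\le CT.$$

On a parabolic cylinder of radius $1/\kk(x)$ with top center $(t,x)$, the functions $\kk$ and $\hat\rho$ vary by bounded factors. After rescaling to unit size, \eqref{weq} is uniformly parabolic with bounded coefficients. Extend $w$ and $f$ by zero to negative times. The local maximum estimate \cite[Chapter III, \S8]{LSU} yields $|w|\le C\kk^{N/2}\hat\rho$. In particular,
$$|w|\le C\kk^{-3}|z_*|\le\tfrac12|z_*|\qquad\text{on }E.$$
Set $\tilde z=z_*+w$. Then $\mathcal P\tilde z=\tilde a\tilde z$, where
$$\tilde a=a_0-C_1\kk^2w/\tilde z\ \text{ on }E,\qquad\tilde a=a_0\ \text{ off }E.$$
This potential is real, adapted and bounded. The function $\tilde z(0)$ is deterministic. In the core, $z_*$ and $E$ are deterministic and time-independent, and $|\tilde z|\ge|z_*|/2$ on $E$. So $|\tilde z(t)|_{L^2}$ has a deterministic positive lower bound.

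Now $z=\tilde z\circ\Phi$ solves \eqref{flat} in $\mathcal C$. Its $L^2(0,T;H^1)$ norm over layer $j$ is $O(k_je^{-\sqrt{k_j}})$, uniformly in $\omega$. Use cutoffs that pass from one to zero across layer $j$; their gradients are $O(\delta_j)$. Letting $j\to\infty$ shows that the extension of $z$ by zero belongs to $L^2(0,T;H^1)$ and solves \eqref{flat} on all of $\T^{N-1}\times\R$.

It remains to move the example into $D$. Embed $\T^{N-1}$ as a hypersurface of $D$, and let $\mathsf J(x',s)$ be the volume density in tubular coordinates. Replace $s$ by $x_N=C\int_0^s\mathsf J(x',s')ds'$, with $C$ large. This gives a smooth embedding $\iota:\T^{N-1}\times[-3,3]\to D$ with constant Jacobian. Choose a smooth positive definite $\A_0$ on $\overline G$ equal to $(\nabla\iota\nabla\iota^T)\circ\iota^{-1}$ on the image of $\{|x_N|\le2\}$.

Push $z$, $\sigma$ and $a_1=-\tilde a\circ\Phi$ forward by $\iota$, and extend them by zero. Because the Jacobian is constant, $\sigma$ remains divergence-free and \eqref{flat} becomes the equation in \eqref{adj}. The bound \eqref{mod} is preserved. The boundary condition holds for every $\beta$, since $z$ vanishes near $\Gamma$.
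\end{proof}

\section{Carleman estimate for equations with transport noise}\label{seccarl}
This section proves Theorem \ref{carl}. Smooth transport noise can be removed by its flow \cite{Kun}. Here we use instead a change of variables close to the identity, in the spirit of Zvonkin \cite{Zv}. It follows the part of the noise at frequency $2^j$ only for a time $(\lambda2^j)^{-1}$.

Put $\|v\|_\lambda^2=\lambda^2|v|_2^2+|\nabla v|_2^2$, and let $\|\cdot\|_{\lambda,*}$ be the dual norm on $H^1(G)'$. The following deterministic estimate is proved in Appendix \ref{appB}.

\begin{prop}\label{det}
For $\lambda\ge C$ there is a smooth deterministic weight $\theta=e^\ell$ satisfying \eqref{weight} with the following property. Fix a sample of $\A_0$, and let $V$ be tangent to $\Gamma$, with
\begin{equation}\label{Vhyp}
|V|+|\nabla V|\le\lambda,\qquad|\partial_tV|\le\lambda^2.
\end{equation}
Let $v$ be a weak solution of $\partial_tv+V\cdot\nabla v-\nabla\cdot(\A_0\nabla v)=f\in L^2$ with $\A_0\nabla v\cdot\nu=0$, vanishing near $t=0$ and $t=1/\lambda$. Then
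$$\lambda\int_0^{1/\lambda}\|\theta v\|_\lambda^2\,dt\le C\int_0^{1/\lambda}\Big(|\theta f|_2^2+\lambda^3\int_{G_1}\theta^2v^2dx\Big)dt.$$
The weight and the constants depend on $\A_0$ only through the bounds in \textup{3)}.
\end{prop}

\begin{proof}[Proof of Theorem \ref{carl}]
We shift $t_0$ to zero and condition all probabilities on the initial $\sigma$-field. We may assume $z(0)\ne0$. Put $\eta=\lambda^{-1/2-3\varepsilon}$, and note that $\varepsilon<1/64$ and $\lambda\eta\ge1$.

\medskip\noindent\emph{Step 1: the displacement.} Extend $\sigma$ linearly to a $C^\alpha$ field on $\R^N$, and let $\bar\sigma^{j}$ be its mollification at scale $2^{-j}$. Extend $\nu$ smoothly. Let $\kappa_j$ be a standard cutoff equal to one on $\Gamma$ and supported within distance $2^{-j}$ of it. The fields $\sigma^j=\bar\sigma^j-\kappa_j(\bar\sigma^j\cdot\nu)\nu$ are smooth, adapted and tangent. Since $|\bar\sigma^j\cdot\nu|\le C2^{-j\alpha}$ on the support of $\kappa_j$,
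$$|\sigma-\sigma^j|\le C2^{-j\alpha},\qquad|\nabla^l\sigma^j|\le C_l2^{j(l-\alpha)}\quad(l\ge1).$$

Choose $j_0,J$ with $\lambda^{1/8}\le2^{j_0}<2\lambda^{1/8}$ and $\lambda\le2^J<2\lambda$. Let $\sigma_{j_0}=\sigma^{j_0}$, and $\sigma_j=\sigma^j-\sigma^{j-1}$ for $j_0<j\le J$. With $\gamma_j=\lambda2^j$ and $e(r)=e^{-r^2}$, define
$$I_{j,n}(t,x)=\int_0^te^{(n)}(\gamma_j(t-r))\,\sigma_j(r,x)\,dW(r),\qquad n=0,1,2.$$
Set $\chi=\sum_jI_{j,0}$, $V_j=\gamma_jI_{j,1}$ and $V=V_{j_0}$. These fields are tangent. Since $e(0)=1$ and $e'(0)=0$,
$$d\chi=\sigma^J\,dW+\sum_jV_j\,dt,\qquad\partial_tV=\gamma_{j_0}^2I_{j_0,2}.$$

Let $b_{j,l}=2^{j(l-\alpha)}$, except that $b_{j_0,0}=1$. Consider the $O(\log\lambda)$ fields $\gamma_j^{1/2}b_{j,l}^{-1}\nabla^lI_{j,n}$ with $l,n\le2$. Each value of such a field is a stochastic integral whose quadratic variation is at most $C$. The quadratic variation for the difference of two values is at most $C\lambda^2(|t-t'|+|x-x'|^2)$. By the exponential martingale inequality and chaining, the supremum over a cell of duration $\lambda^{-2}$ and diameter $\lambda^{-1}$ exceeds $s$ with probability at most $Ce^{-cs^2}$. There are $O(\lambda^{N+1})$ cells.

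Let $\tau$ be the first time at which one of these fields has sup norm $\lambda^\varepsilon$, capped at $1/\lambda$. Then
\begin{equation}\label{tail}
\mathbb P(\tau<1/\lambda)\le e^{-c\lambda^{2\varepsilon}}.
\end{equation}
The assumption $\alpha>1/2$ gives $\sum_{j\ge j_0}2^{j(1/2-\alpha)}\le C\lambda^{-4\varepsilon}$. Consequently, up to time $\tau$,
\begin{equation}\label{chi}
|\chi|+|\nabla\chi|+|\sigma-\sigma^J|\le C\eta,\qquad|\nabla^2\chi|+|\nabla\sigma^J|+\sum_{j>j_0}|V_j|\le C\lambda\eta.
\end{equation}
Also $|V|+|\nabla V|\le C\lambda^{5/8+\varepsilon}$ and $|\partial_tV|\le C\lambda^{27/16+\varepsilon}$, so \eqref{Vhyp} holds.

\medskip\noindent\emph{Step 2: the change of variables.} Let $\operatorname{Exp}$ be the exponential map of a smooth metric on $\R^N$ that is a product near $\Gamma$. Up to time $\tau$ put $\Phi_t(x)=\operatorname{Exp}_x\chi(t,x)$. This map sends $\Gamma$ into $\Gamma$, and
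$$|\Phi-\mathrm{id}|_{C^1}\le C\eta,\qquad|\nabla^2\Phi|\le C\lambda\eta.$$
Hence it is a diffeomorphism of $\overline G$. By It\^o's formula and \eqref{chi}, $d\Phi=S\,dW+U\,dt$, with $|S-\sigma|\le C\eta$ and $|\nabla S|+|U-V|\le C\lambda\eta$. Define
$$\tilde\sigma=(\nabla\Phi)^{-1}S,\qquad\tilde V=(\nabla\Phi)^{-1}\Big(U-\frac12(\tilde\sigma\cdot\nabla)S\Big).$$
Then
\begin{equation}\label{tilde}
|\tilde\sigma-\sigma|\le C\eta,\qquad|\nabla\tilde\sigma|+|\tilde V-V|\le C\lambda\eta.
\end{equation}
Both fields are tangent. Indeed, if $\varrho$ is a defining function of $\Gamma$, It\^o's formula for $\varrho(\Phi)=0$ gives, on $\Gamma$,
$$\nabla\varrho(\Phi)\cdot S=0,\qquad\nabla\varrho(\Phi)\cdot U+\tfrac12\nabla^2\varrho(\Phi)(S,S)=0.$$
The first identity shows that $\tilde\sigma$ is tangent. Differentiating it along $\tilde\sigma$ and using the second shows that $\tilde V$ is tangent.

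For $\varphi\in C^\infty(\overline G)$ let $\psi=(\det\nabla\Phi)\,\varphi\circ\Phi$, so that $(\tilde z,\varphi)=(z,\psi)$. The derivative of $\psi$ with respect to $\Phi$ in the direction $S$ is $\nabla\cdot(\tilde\sigma\psi)$. Differentiating once more and applying It\^o's formula, we get
$$d\psi=\nabla\cdot(\tilde\sigma\psi)\,dW+\nabla\cdot\Big(\frac12\tilde\sigma\,\nabla\cdot(\tilde\sigma\psi)+\tilde V\psi\Big)dt.$$
The product rule and integration by parts give
\begin{align*}
d(z,\psi)={}&\Big[-\mathfrak a(z,\psi)+\big((\sigma-\tfrac12\tilde\sigma)\cdot\nabla z-a_2z,\nabla\cdot(\tilde\sigma\psi)\big)-(\tilde V\cdot\nabla z,\psi)\Big]dt\\
&+\big((\sigma-\tilde\sigma)\cdot\nabla z-a_2z,\psi\big)\,dW.
\end{align*}
By \eqref{tilde} and 3), the matrix that pairs $\nabla z$ with $\nabla\psi$ in the drift is $-\A_0+O(\eta)$. We change variables by $\Phi$, using the Lipschitz bounds on $\A_0$ and $V$. The result is
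\begin{equation}\label{trans}
d(\tilde z,\varphi)=\big[-(\A_0\nabla\tilde z,\nabla\varphi)-(V\cdot\nabla\tilde z,\varphi)+\langle f,\varphi\rangle\big]dt+(g,\varphi)\,dW,
\end{equation}
where $|g|\le C\eta(|\nabla\tilde z|+\lambda|\tilde z|)$ and
$$|\langle f,\varphi\rangle|\le C\eta\int_G(|\nabla\tilde z|+\lambda|\tilde z|)(|\nabla\varphi|+\lambda|\varphi|)\,dx+C\int_\Gamma|\tilde z\varphi|.$$
By \eqref{weight} and \eqref{trace},
\begin{equation}\label{fg}
\|\theta f\|_{\lambda,*}+|\theta g|_2\le C\eta\|\theta\tilde z\|_\lambda.
\end{equation}

\medskip\noindent\emph{Step 3: removal of the remaining noise.} Set $f,g,V$ equal to zero after $\tau$. Let $z_1$ solve \eqref{trans} with the same $f,g$, with $z_1(0)=0$, and with the additional drift $-C_1\lambda^2z_1$. If $C_1$ is large, It\^o's formula and \eqref{weight} give
$$|\theta z_1(t)|_2^2+c\int_0^t\|\theta z_1\|_\lambda^2\le A_t+\mathcal M_t,$$
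where
$$A_t=\int_0^t\big(C\|\theta f\|_{\lambda,*}^2+|\theta g|_2^2\big),\qquad\mathcal M_t=2\int_0^t(\theta z_1,\theta g)\,dW.$$
In particular $d\langle\mathcal M\rangle\le4(A+\mathcal M)\,dA$.

Apply Lemma \ref{mart} with $x=\lambda^{2\varepsilon}$ and $b=2^i|z(0)|_2^2$ for each integer $0\le i\le\lambda^2$. Lemma \ref{energy} gives $\E A_{1/\lambda}\le e^{C\lambda}|z(0)|_2^2$, so $A_{1/\lambda}$ exceeds the largest of these $b$ with probability at most $e^{-\lambda}$. Together with \eqref{tail}, this defines an event $\Omega_\lambda$ of the required probability. On it, $\tau=1/\lambda$ and
$$(A+\mathcal M)_{1/\lambda}\le8\lambda^{2\varepsilon}\big(A_{1/\lambda}+|z(0)|_2^2\big).$$
Writing $\mathcal I=\int_0^{1/\lambda}\|\theta\tilde z\|_\lambda^2$ and using \eqref{fg}, we have on $\Omega_\lambda$
\begin{equation}\label{z1}
\lambda\int_0^{1/\lambda}\|\theta z_1\|_\lambda^2\le C\lambda^{-4\varepsilon}\mathcal I+C\lambda^2|z(0)|_2^2.
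\end{equation}

On the same event, $z_2=\tilde z-z_1$ solves the equation of Proposition \ref{det} pathwise, with right-hand side $C_1\lambda^2z_1$. Apply the proposition to $\kappa_*(\lambda t)z_2$, where $\kappa_*\in C_c^\infty(0,1)$ equals one on $[1/4,3/4]$. Since $\theta\le1$ where $\kappa_*\ne1$, we obtain
$$\mathcal I\le C\lambda\int_0^{1/\lambda}\|\theta z_1\|_\lambda^2+C\lambda^2\int_0^{1/\lambda}\Big(|z|_{H^1}^2+\int_{G_1}\theta^2\tilde z^2\Big).$$
Insert \eqref{z1} and absorb $C\lambda^{-4\varepsilon}\mathcal I$. This proves \eqref{carlest}.
\end{proof}

\section{Observability inequality for the adjoint equation}\label{secobs}
We now pass from Theorem \ref{carl} to a mean square inequality.

\begin{thm}\label{obs}
Under the assumptions of Theorem \ref{pos}, every solution of \eqref{adj} satisfies
$$\E|z(T)|_2^2\le e^{C(T+T^{-\kappa})}\,\E\int_{Q_0}z^2\,dxdt.$$
\end{thm}
\begin{proof}
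Let $\mathcal E(t)=\E|z(t)|_2^2$ and $I=t_0+[\frac3{8\lambda},\frac5{8\lambda}]$. Lemma \ref{energy} gives $\mathcal E(t_0+1/\lambda)\le C\lambda\,\E\int_I|z|_2^2$. By \eqref{carlest}, \eqref{weight} and the same lemma,
$$\E\Big[\mathbbm 1_{\Omega_\lambda}\int_I|z|_2^2\Big]\le e^{C\lambda}\,\E\int_{t_0}^{t_0+1/\lambda}\!\!\int_{G_0}z^2+Ce^{-2\lambda}\mathcal E(t_0).$$
The conditional H\"older inequality and the $2q$-th moment bound show that $\Omega\setminus\Omega_\lambda$ contributes at most $Ce^{-c\lambda^{2\varepsilon}}\mathcal E(t_0)$, with a smaller $c>0$. Hence, for $\lambda\ge C$,
\begin{equation}\label{step}
\mathcal E(t_0+1/\lambda)\le e^{C\lambda}\,\E\int_{t_0}^{t_0+1/\lambda}\!\!\int_{G_0}z^2+e^{-\lambda^\varepsilon}\mathcal E(t_0).
\end{equation}

We iterate this bound by a variant of the telescoping argument of \cite{LM}. Let $p=1+\varepsilon$ and $t_n=\sum_{i\ge n}i^{-p}$. Choose $n_1\le C(1+T^{-1/\varepsilon})$ so that $t_{n_1}\le T$ and \eqref{step} applies with $\lambda=n^p$ for all $n\ge n_1$. Use it successively on the intervals $[t_{n+1},t_n]$. Since $\mathcal E$ is bounded, the remainder tends to zero, and
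$$\mathcal E(t_{n_1})\le\sum_{n\ge n_1}\exp\Big(Cn^p-\sum_{i=n_1}^{n-1}i^{p\varepsilon}\Big)\,\E\int_{t_{n+1}}^{t_n}\!\int_{G_0}z^2.$$
Because $p<1+p\varepsilon<2$, the exponent is at most $C+n_1^2$. Finally $\mathcal E(T)\le Ce^{CT}\mathcal E(t_{n_1})$ and $\kappa=2/\varepsilon$.
\end{proof}

\section{Null controllability results}\label{secnull}
Both main theorems now follow from the duality identity \eqref{dual}.

\begin{proof}[Proof of Theorem \ref{neg}]
Take the coefficients and the solution $z$ of Theorem \ref{ex}, and set $y_T=z(T)$. Since $z=0$ in $Q_0$, identity \eqref{dual} gives $(y(0),z_0)=\E|z(T)|_2^2$ for every control. Therefore $|y(0)|_2\ge\E|z(T)|_2^2/|z_0|_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
By Theorem \ref{obs}, the map $z|_{Q_0}\mapsto\E(y_T,z(T))$ is a well-defined linear functional on a subspace of $L^2_{\mathcal F}(0,T;L^2(G_0))$. Its squared norm is at most $e^{C(T+T^{-\kappa})}\E|y_T|_2^2$. The Riesz theorem represents it by a control $u$ of the same norm. For this control, \eqref{dual} gives $(y(0),z_0)=0$ for all $z_0\in L^2(G)$.
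\end{proof}

\appendix
\section{Proof of Proposition \ref{wkb}}\label{appA}
We use the notation of Section \ref{secex}. Let $\mathbf p=\zeta+h\hat\nabla\psi$ and $\hat V=\tilde V/(2kh)$. A direct computation gives
\begin{equation}\label{eik}
\frac{\mathcal PU}{2k^2h\,U}=\partial_\tau\psi-\frac{\mathbf p\cdot g\mathbf p}{2h}-\frac1{2R}\hat\nabla\cdot(g\mathbf p)+\hat V\cdot\mathbf p.
\end{equation}
Put $\hat\chi=\Re(m\Xi)$. By \eqref{dm} and \eqref{sigV},
$$g=I+h(\hat\nabla\hat\chi+\hat\nabla\hat\chi^T)+h^2g_2,\qquad\hat V=\Re(\mu\Xi)+hR\,V_1.$$
Here $g_2$ and $V_1$ are independent of $x_2$, supported in $0<Z<2$, and bounded with all their $(X,Z)$ derivatives. The operator $\zeta\cdot\hat\nabla=\frac{3i}5\partial_X-\partial_Z$ annihilates $e^{iX-3Z/5}$. Using $\zeta\cdot\zeta=0$ and \eqref{side}, we can write the right-hand side of \eqref{eik} as
\begin{equation}\label{lin}
\Big(\partial_\tau+\partial_Z-\frac{3i}5\partial_X\Big)\psi+(m\eta'+\mu\eta)e^{iX-3Z/5}-hR\,\mathcal N(\psi).
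\end{equation}
The term $\mathcal N$ is a polynomial of degree two in $\hat\nabla\psi$ and $\hat\nabla^2\psi$. Its coefficients are bounded with all $(X,Z)$ derivatives, and $\mathcal N(0)=0$ for $Z\le0$. For $\tau<0$ we use the same formulas, whose coefficients are then deterministic.

The Taylor coefficients of $\Psi(\mathsf m,\cdot)^{\pm1}-\mathrm{id}$ at $\mathsf m=0$ are trigonometric polynomials in $X$. Expanding in $hm$, we may therefore replace the coefficients of $\mathcal N$ by trigonometric polynomials of bounded degree, with an error $O(h^n)$ for any fixed $n$.

Let $\mathcal T$ be the class of adapted functions on $\R\times\T\times(-\infty,7]$ that vanish for $Z\le0$ and are trigonometric polynomials in $X$, with degree and all $(X,Z)$ derivatives bounded uniformly in $k,\omega,\tau$. The linear operator in \eqref{lin} has the causal inverse
$$\mathcal S\Big(\sum_lq_le^{ilX}\Big)=\sum_le^{ilX}\int_0^\infty e^{-3ls/5}q_l(\tau-s,Z-s)\,ds.$$
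Only $s\le7$ contributes, so $\mathcal S$ maps $\mathcal T$ into itself. Define
$$\psi^0=-\mathcal S\big[(m\eta'+\mu\eta)e^{iX-3Z/5}\big],\qquad\psi^{n+1}=\psi^0+hR\,\mathcal S\mathcal N(\psi^n).$$
By induction, $\psi^{n+1}-\psi^n\in(hR)^{n+1}\mathcal T$, and \eqref{lin} evaluated at $\psi^n$ is $O((hR)^n)$. Since $hR\le k^{-1/2}\log^4k$, a large fixed $n$ gives the required bound on $\mathcal PU$ for $\psi=\psi^n$. The equation also bounds $\partial_\tau\psi$. Moreover, $|\psi-\psi^0|\le C_MhR\le C_M/R$.

It remains to evaluate $\psi^0$. For $Z\ge2$,
$$\psi^0=-e^{iX-3Z/5}\int_\R\big[m(s)\eta'(Z-\tau+s)+\mu(s)\eta(Z-\tau+s)\big]ds.$$
On $[n,n+1-1/R]$ the integrand is the derivative of $m(s)\eta(Z-\tau+s)$, and its integral is $-m_n\eta(Z-\tau+n)$. The remaining intervals contribute $O(1/R)$ in total. Hence
$$\psi^0=F(Z-\tau)e^{iX-3Z/5}+O(1/R),$$
which completes the proof.\qed

\section{Proof of Proposition \ref{det}}\label{appB}
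We follow the two-weight method of Fursikov and Imanuvilov \cite{FI}, keeping the large drift in the principal part. Fix a nonempty open $G_2\Subset G_1$. By \cite{FI}, there is a smooth $\psi$, positive in $G$ and zero on $\Gamma$, with $\nabla\psi\ne0$ on $\overline G\setminus G_2$. Let $\ell_0:[0,1]\to[0,1]$ be smooth, equal to zero on $[3/8,5/8]$ and to one outside $(1/4,3/4)$. For $\mu\ge1$ and $K\ge e^{\mu|\psi|_\infty}$, put
$$\ell_\pm=K\lambda\big(e^{\pm\mu\psi}-e^{\mu|\psi|_\infty}\ell_0(\lambda t)\big),\qquad\varphi_\pm=K\lambda\mu e^{\pm\mu\psi},\qquad w_\pm=e^{\ell_\pm}v.$$
Once $\mu$ and $K$ are fixed, $\ell=\ell_+$ satisfies \eqref{weight}. As $\A_0$ is Lipschitz, $v$ belongs to $H^1_tL^2_x\cap L^2_tH^2_x$.

We omit the subscripts $\pm$ and define
$$a=\A_0\nabla\psi\cdot\nabla\psi,\quad b=2\mu\varphi a,\quad X=2\A_0\nabla\ell+V,\quad q=\varphi^2a+\partial_t\ell+V\cdot\nabla\ell,$$
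$$I_1=-\nabla\cdot(\A_0\nabla w)-qw,\qquad I_2=\partial_tw+X\cdot\nabla w+bw.$$
Then $I_1+I_2=e^\ell f+O_\mu(K\lambda)w$. Integrating $I_1I_2$ by parts gives the boundary integrand
$$-(\A_0\nabla w\cdot\nu)(\partial_tw+X\cdot\nabla w+bw)+\tfrac12(X\cdot\nu)(\A_0\nabla w\cdot\nabla w-qw^2),$$
in which the term containing $\partial_tw$ is understood after integration by parts in time.

On $\Gamma$ we have $w_+=w_-$, $\varphi_+=\varphi_-$ and $\A_0\nabla v\cdot\nabla\psi=V\cdot\nabla\psi=0$. Thus $\A_0\nabla w\cdot\nu$ and $X\cdot\nu$ have opposite values for the two weights. The other factors have equal values, because
$$X\cdot\nabla w=2\varphi^2aw+e^\ell V\cdot\nabla v,\qquad\A_0\nabla w\cdot\nabla w=e^{2\ell}\A_0\nabla v\cdot\nabla v+\varphi^2aw^2.$$
So the boundary terms cancel when the two signs are added.

The interior integrand is
\begin{align*}
&\big((\A_0\nabla w\cdot\nabla)X\big)\cdot\nabla w-\tfrac12\big((\partial_t+X\cdot\nabla)\A_0\big)\nabla w\cdot\nabla w+w\,\A_0\nabla w\cdot\nabla b\\
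&\qquad+\big(b-\tfrac12\nabla\cdot X\big)\A_0\nabla w\cdot\nabla w+\big(\tfrac12\partial_tq+\tfrac12\nabla\cdot(qX)-bq\big)w^2.
\end{align*}
Since $\varphi\ge\lambda$, assumption \eqref{Vhyp} gives
\begin{gather*}
\partial_iX_j=2\mu\varphi\,\partial_i\psi\,(\A_0\nabla\psi)_j+O(\varphi),\\
\tfrac12\partial_tq+\tfrac12\nabla\cdot(qX)-bq=\mu\varphi^3a^2+O(\varphi^3)+O_\mu(K^2\lambda^3).
\end{gather*}
The interior integrand is therefore at least
$$(c_0\mu a-C)\varphi|\nabla w|^2+\big[(\mu a^2-C)\varphi^3-C_\mu K^2\lambda^3\big]w^2,$$
with $C$ independent of $\mu$ and $K$. The function $a$ is bounded below outside $G_2$. Fix first $\mu$ and then $K$ large. For large $\lambda$, we obtain
\begin{align*}
&\sum_\pm\int_0^{1/\lambda}\big(|I_1|_2^2+\lambda\|w\|_\lambda^2\big)\\
&\qquad\le C\sum_\pm\int_0^{1/\lambda}\Big(|e^\ell f|_2^2+\int_{G_2}\big(\lambda|\nabla w|^2+\lambda^3w^2\big)\Big).
\end{align*}
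Multiply $I_1$ by $\lambda\kappa_*^2w$, where $\kappa_*\in C_c^\infty(G_1)$ equals one on $G_2$. For every $\epsilon>0$ this gives
$$\lambda\int_{G_2}|\nabla w|^2\le\epsilon|I_1|_2^2+C_\epsilon\lambda^3\int_{G_1}w^2.$$
Absorbing the first term and using $\ell_-\le\ell_+$ finishes the proof.\qed

\begin{thebibliography}{99}
\bibitem{BRT} V. Barbu, A. R\u a\c scanu and G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, \emph{Appl. Math. Optim.} 47 (2003), 97--120.
\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, Null controllability for stochastic parabolic equations with convection terms, arXiv:2306.13202.
\bibitem{BEM} S. Boulite, A. Elgrou and L. Maniar, Null controllability for stochastic parabolic equations with Robin boundary conditions, arXiv:2406.08103.
\bibitem{DM} K. Du and Q. Meng, A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\R^d$, \emph{Stochastic Process. Appl.} 120 (2010), 1996--2015.
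\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators IV}, Springer, 1985.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{KR} N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 823--839.
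\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{LY} Q. L\"u and Z. Yin, Unique continuation for stochastic heat equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 378--398.
\bibitem{Me} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, \emph{Math. USSR-Sb.} 72 (1992), 343--361.
\bibitem{KM} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Rational Mech. Anal.} 54 (1974), 105--117.
\bibitem{LM} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.
\bibitem{Naz} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994), 663--717.
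\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci.} 11 (1963), 95--100.
\bibitem{RS} H. Robbins and D. Siegmund, Boundary crossing probabilities for the Wiener process and sample sums, \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.
\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.
\bibitem{Yan} Y. Yan, Carleman estimates for stochastic parabolic equations with Neumann boundary conditions and applications, \emph{J. Math. Anal. Appl.} 457 (2018), 248--272.
\bibitem{Zh} X. Zhang, Unique continuation for stochastic parabolic equations, \emph{Differential Integral Equations} 21 (2008), 81--93.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.
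\end{thebibliography}
\end{document}
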